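# The Tolerances Needed to Check a Basis Certificate in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basis can certify that a linear program is solvable, primal infeasible, or dual infeasible. Its recipient recomputes the basic vectors, with rounding errors, and tests their signs against a tolerance. We ask how small the tolerances can be when the best basis, feasible or not, is supplied. We allow a worst-case backward error $u$ and scale the problem so that it has certifying vectors of norm at most one.

For optimality the answer depends on the product of the primal tolerance $\alpha$ and the dual tolerance $\beta$. If $\alpha,\beta\le1/17$ and $\alpha\beta<u/34$, then no basis passes the test on a certain well-conditioned problem with three constraints and six variables. If $\alpha,\beta\le1$ and $\alpha\beta$ exceeds $u$ by a suitable factor, polynomial in the number of variables and $\log(1/u)$, then every solvable problem has a basis that passes. Equal tolerances must therefore be about $\sqrt u$ in the worst case. For Andersen's basis certificates of infeasibility, a tolerance of $u$ times such a factor suffices. This becomes false if the basis must be an exact certificate, or if a certificate of primal infeasibility must also be dual feasible to that tolerance.

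**Keywords:** linear programming, infeasibility, basis identification, rounding errors, tolerances

## 1. Introduction

The status of a linear program (LP) can be proved by an optimal primal-dual pair or by a Farkas vector. It can also be proved by a basis. Megiddo [10] converts an optimal pair into an optimal basis in strongly polynomial time. Andersen [1] defines basis certificates of primal and dual infeasibility and proves the corresponding theorem for them. His motivation is that the user of a solver should be able to check its answer.

A basis is only a list of indices, so the user must solve linear equations to check it. In floating-point arithmetic the resulting vectors may have small negative entries, and these are accepted up to a tolerance. An exact certificate may fail this test because its basis matrix is ill-conditioned. However, the solver is free to report a different basis, even one that is slightly infeasible. Is there always a basis that passes, and for which tolerances?

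We answer this question up to factors polynomial in the number of variables and $\log(1/u)$. Here $u$ bounds the backward error of the check, relative to the size of a given certificate, and the errors are chosen in the worst possible way. Infeasibility can be checked with a tolerance of about $u$. Optimality can be checked when the product of the two tolerances is about $u$, and not in general when it is smaller. With equal tolerances an optimality basis thus loses half of the digits. The definition in [1] escapes this loss because it does not ask for a dual feasible basis, and we show that the loss returns when that requirement is added.

The closest earlier negative result known to us is that of Ogryczak [11], who shows that simplex-type algorithms are not backward stable in general. Our lower bounds cover all bases, feasible or not, and have an optimal exponent in the solvable case. The procedures in [1, 2] accept approximate input, but their guarantees concern exact bases and require exact or sufficiently accurate input. Exact solvers [3, 7] increase the precision as the instance requires. Tolerances are used in [4] to bound the number of simplex pivots, and [5] describes a recent floating-point check of Farkas vectors. We know of no earlier theorem which guarantees a basis that passes at a prescribed precision, with tolerances independent of the subdeterminants of the constraint matrix.

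Our procedures combine three known ideas with those of [1, 10]. They minimize a piecewise linear measure of infeasibility along an edge [13], they step over small pivots [6, 8], and they count exchanges by the growth of a determinant [9].

Section 2 defines the check and proves two lemmas. Section 3 treats infeasible problems and Section 4 treats solvable ones. Each gives lower bounds first and then a basis identification procedure. Section 5 discusses the scope of the results, and Section 6 concludes.

## 2. Notation and theory

We consider the pair

$$
(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. The ratio of the largest to the smallest singular value of $A$ is denoted by $\kappa(A)$. Unless stated otherwise, norms and distances are $\ell_1$. The *violation* of a vector is

$$\nu(v)=\sum_j\max(0,-v_j).$$

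Throughout, $0<u<1$.

Certificates are points of the affine spaces

$$
\begin{aligned}
X&=\{x:Ax=b\}, & S&=\{c-A^Ty: y\in\mathbb R^m\},\\
R&=\{A^Ty:b^Ty=-1\}, & C&=\{x:Ax=0,\ c^Tx=-1\}.
\end{aligned}
$$

Nonnegative points of $X$ and $S$ with disjoint supports form an optimal pair. A nonnegative point of $R$ proves that $(P)$ is infeasible, and a nonnegative point of $C$ proves that $(D)$ is infeasible. Approximate certificates also carry information [12]. For example, $r\in R$ satisfies $r^Tx=-1$ on $X$, so $\nu(r)\le\alpha$ excludes feasible points with $\|x\|_\infty<1/\alpha$.

**Definition 2.1.** Let $V\subseteq\mathbb R^n$ be an affine space. An index set $I$ is a *frame* of $V$ if $v\mapsto v_I$ maps $V$ bijectively onto $\mathbb R^I$.

- The *basic point* is the point $\bar v\in V$ with $\bar v_I=0$.
- For $i\in I$, the *edge direction* $d^i$ is parallel to $V$ and satisfies $d^i_I=e_i$.
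- An *evaluation* of $I$ is a vector $\hat v$ with $\hat v_I=0$ and $\operatorname{dist}(\hat v,V)\le u$.
- The frame *passes with tolerance* $\alpha$ if every evaluation satisfies $\nu(\hat v)\le\alpha$.

The basic point is itself an evaluation.

Let $(\mathcal B,\mathcal N)$ be a basic partition, with $B=A_{\mathcal B}$ and tableau $T=B^{-1}A_{\mathcal N}$. Then $\mathcal N$ is a frame of $X$ and $\mathcal B$ is a frame of $S$. For $i\in\mathcal B$ and $j\in\mathcal N$ their edge directions satisfy

$$d^j_i=-T_{ij}\ \text{ in }X,\qquad d^i_j=T_{ij}\ \text{ in }S.\tag{1}$$

The basis *passes with tolerances* $(\alpha,\beta)$ if these frames pass with tolerances $\alpha$ and $\beta$ respectively.

Definition 2.1 models a backward stable solve. Suppose $(B+E)\hat x_{\mathcal B}=b$ and $\hat x_{\mathcal N}=0$, with $\|E\|_2\le\epsilon\|A\|_2$. Then

$$\operatorname{dist}(\hat x,X)\le\sqrt n\,\kappa(A)\,\epsilon\,\|\hat x\|.$$

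This involves the conditioning of $A$, but not that of $B$.

Such relative error bounds are covered by our procedures, because they also bound the norms of all evaluations by a constant $M$. Indeed, let $\hat v_I=0$ and $e=\operatorname{dist}(\hat v,V)>u$. Then $\bar v+(u/e)(\hat v-\bar v)$ is an evaluation, so $\|\hat v\|\le2Me/u$. Consequently every $\hat v$ with $\hat v_I=0$ and $\operatorname{dist}(\hat v,V)\le u(1+\|\hat v\|)/(2M+1)$ is an evaluation.

The following lemma gives a sufficient condition for passing.

**Lemma 2.1.** *Let $\theta\ge0$, and suppose that $u|d^i_j|\le|\bar v_j|+u\theta$ for all $i\in I$ and $j\notin I$. Then every evaluation satisfies*

$$\nu(\hat v)\le2\nu(\bar v)+(n\theta+1)u,\qquad \|\hat v\|\le2\|\bar v\|+(n\theta+1)u.$$

**Proof:** Choose $v\in V$ with $\|v-\hat v\|\le u$. Then $\|v_I\|\le u$ and $v=\bar v+\sum_{i\in I}v_id^i$. For $j\notin I$ this gives $|v_j-\bar v_j|\le|\bar v_j|+u\theta$. Hence

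$$\max(0,-v_j)\le2\max(0,-\bar v_j)+u\theta,\qquad |v_j|\le2|\bar v_j|+u\theta.$$

Sum over $j\notin I$ and use $\hat v_I=0$ and $\|v-\hat v\|\le u$. □

The next lemma bounds the cost of refusing some of the pivots in a line search.

**Lemma 2.2.** *Let $g=\sum_jg_j$, where each $g_j:\mathbb R\to[0,\infty)$ is either constant, or convex and piecewise linear with one breakpoint $t_j$. Let $H$ be a nonempty set of indices of nonconstant terms. Let $W$ be the sum of the slope jumps of the terms outside $H$. Then*

$$\min_{j\in H}g(t_j)\le g(0)+W\min_{j\in H}|t_j|.$$

**Proof:** Let $t^*$ minimize $g$, and fix $l\in H$. By symmetry assume $t_l\ge t^*$. Let $t_j$ be the smallest breakpoint with $j\in H$ and $t_j\ge t^*$. The left derivative at $t^*$ is nonpositive, so the slope of $g$ on $(t^*,t_j)$ is at most $W$.

If $t_j\le0$, then $g(t_j)\le g(0)$, because $g$ is nondecreasing to the right of $t^*$. Otherwise put $t'=\max(t^*,0)$. Then

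$$g(t_j)\le g(t')+W(t_j-t')\le g(0)+W|t_l|.\qquad\square$$

For $0<\alpha\le1$ define

$$\varphi_\alpha(t)=\max(t,-t/\alpha).$$

Then $\varphi_\alpha(t)\ge|t|$, and the slope jump of $t\mapsto\varphi_\alpha(v_j+td_j)$ is at most $2|d_j|/\alpha$.

Our procedures use a potential built from such terms and one operation, *search*$(v,d,H)$. Among the points $v-(v_j/d_j)d$ with $j\in H$, it moves $v$ to one of least potential and returns the corresponding index $j$. Afterwards $v_j=0$.

## 3. Infeasible linear programs

According to [1, Definitions 3.1 and 4.1], a basis certifies primal infeasibility if

$$\exists i:\quad e_i^TB^{-1}A\ge0,\quad e_i^TB^{-1}b<0,$$

and it certifies dual infeasibility if

$$\exists j:\quad B^{-1}Ae_j\le0,\quad (c-A^TB^{-T}c_{\mathcal B})_j<0.$$

These are statements about frames. When nonempty, $R$ has dimension $m-1$, and $I$ is a frame exactly when $[A_I,b]$ is nonsingular. If its basic point $r$ has $r_j>0$, then $I\cup\{j\}$ is a basis. The tableau row of $j$ is $r/r_j$, and its right-hand side is $-1/r_j$. Every row with a negative right-hand side arises in this way, and we say that the row passes if $I$ does.

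Similarly, a nonempty $C$ has dimension $n-m-1$. If a frame $I$ has a basic point $x$ with $x_j>0$, then $I\cup\{j\}$ is the nonbasic set of a basis. The edge direction of $j$ is $x/x_j$, and its reduced cost is $-1/x_j$. In both cases the exact certificates of [1] correspond to frames with a nonnegative basic point.

### 3.1. Lower bounds in the infeasible case

All our main examples use a thin triangle with two redundant constraints. Let $h=1/6$ and $0<w\le1$, and define $f=f(p,q)\in\mathbb R^5$ by

$$f_1=q,\quad f_2=w(h+p)-q,\quad f_3=w(h-p)-q,\quad f_4=2h+p,\quad f_5=2h-p.$$

Then $f(0,0)\ge0$ and $\|f(0,0)\|\le1$. Since $f_1+f_2=w(h+p)$ and $f_1+f_3=w(h-p)$, we have

$$f_4=0\ \text{ or }\ f_5=0\quad\Longrightarrow\quad\nu(f)\ge w/6.\tag{2}$$

Moreover,

$$f\Big(p+\frac u{2w},\,q\Big)-f(p,q)=\Big(0,\ \frac u2,\ -\frac u2,\ \frac u{2w},\ -\frac u{2w}\Big).\tag{3}$$

Thus a basis which uses a redundant constraint is infeasible by order $w$, while any other basis magnifies errors by order $1/w$.

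First let $A$ have the rows $f(0,0)$, $\partial f/\partial q$ and $\partial f/\partial p$, and let $b=(-1,0,0)$. Columns $1,4,5$ have smallest singular value $\sqrt2/3$, and $\|A\|_F\le3$, so $\kappa(A)\le9$. The space $R$ is the image of $f$. Its nonnegative points have $|p|\le h$, and hence $0<f_4,f_5\le1/2$. Every exact certificate therefore has $I\subseteq\{1,2,3\}$.

Take $w=u/3$, add the vector (3) to the basic point, and reset the entries in $I$ to zero. The result is an evaluation whose last entry is at most $-1$. This proves the following theorem.

**Theorem 3.1.** *For every $u$ there is an infeasible LP with $m=3$, $n=5$ and $\kappa(A)\le9$, and with a nonnegative point of norm at most one in $R$, for which every exact basis certificate has an evaluation of violation at least one.*

Hence slightly infeasible bases must be admitted. Next suppose that the basis must also be nearly dual feasible, as it is when the dual simplex method stops. Consider

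$$
\begin{array}{ll}
\text{minimize}&h(wx_2+wx_3+2x_4+2x_5)\\
\text{subject to}&x_0=-1,\\
&x_1-x_2-x_3=0,\\
&wx_2-wx_3+x_4-x_5=0,\qquad x\ge0.
\end{array}\tag{4}
$$

The matrix contains an identity, and $\|A\|_F\le3$, so $\kappa(A)\le3$. Here

$$S=\{(z,f(p,q))\},\qquad R=\{(1,f(p,q)-f(0,0))\}.$$

Every basis has the form $\{0\}\cup I$, and only the row of $x_0$ has a nonzero right-hand side. If $I$ contains $4$ or $5$, then by (2) the dual basic solution has violation at least $w/6$. Otherwise (3) gives an evaluation of the row with violation at least $u/(2w)$. Choosing $w=7\beta$ yields the next theorem.

**Theorem 3.2.** *Let $0<\beta\le1/7$ and $\alpha\beta<u/14$. There is an LP with $m=3$, $n=6$ and $\kappa(A)\le3$, and with nonnegative points of norm at most one in both $R$ and $S$, that has the following property. No basis whose dual basic solution has violation at most $\beta$ has a row that passes with tolerance $\alpha$.*

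### 3.2. Basis identification in the infeasible case

Without these two extra requirements the loss is only a factor polynomial in $n$ and $\log(1/u)$. Let $V$ be $R$ or $C$, and let $k=\dim V$. Put

$$K=(k+1)\log_2(2n/u),\qquad\alpha=6nKu,$$

and assume $\alpha\le1$. We start from an approximate certificate $v\in V$ with $\|v\|\le1$ and $\nu(v)\le u$. The potential is

$$F(v)=\sum_j\varphi_\alpha(v_j),$$

which is initially at most $1+u/\alpha\le2$.

**Algorithm 3.1.**

1. $I:=\emptyset$.
2. *while* $|I|<k$ *do*
3. $\quad$ Choose $d$ parallel to $V$ with $d_I=0$ and $\|d\|_\infty=1$.
4. $\quad j:=\textit{search}(v,d,\{l:|d_l|\ge u\})$, $\ I:=I\cup\{j\}$.
5. *end while*
6. *while* there are $i\in I$ and $l\notin I$ with $|d^i_l|\ge2$ and $|v_l|\le u|d^i_l|$ *do*
7. $\quad j:=\textit{search}(v,d^i,\{l:|d^i_l|\ge2\})$, $\ I:=(I\setminus\{i\})\cup\{j\}$.
8. *end while*

The equation $v_I=0$ holds after every iteration.

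To count the iterations, let $D$ be the $n\times k$ matrix of the directions chosen in step 3. After step 5 its submatrix $D_I$ is triangular, with diagonal entries of modulus at least $u$. Thus $I$ is a frame and $|\det D_I|\ge u^k$. Step 7 multiplies $|\det D_I|$ by $|d^i_j|\ge2$, while every $k\times k$ minor of $D$ has modulus at most $k!\le n^k$. The total number of searches is therefore at most $k+k\log_2(n/u)\le K$.

Next we show that, as long as $F\le3$, each search increases $F$ by at most $1/K$. We apply Lemma 2.2.

- In step 4, $W\le2nu/\alpha$. An index with $|d_l|=1$ has its breakpoint within $|v_l|\le3$ of zero. The increase is at most $6nu/\alpha=1/K$.
- In step 7, $W\le4n/\alpha$. The index found in step 6 has its breakpoint within $u$ of zero. The increase is at most $4nu/\alpha\le1/K$.

By induction $F\le3$ throughout. The final basic point therefore satisfies $\|v\|\le3$ and $\nu(v)\le3\alpha$. Since the test in step 6 fails, Lemma 2.1 applies with $\theta=2$. As $(2n+1)u\le\alpha$, every evaluation has violation at most $7\alpha$ and norm at most $7$. We have proved the following.

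**Theorem 3.3.** *Let $V=R$ and $K=m\log_2(2n/u)$, or let $V=C$ and $K=(n-m)\log_2(2n/u)$. Assume $6nKu\le1$. Given $v\in V$ with $\|v\|\le1$ and $\nu(v)\le u$, Algorithm 3.1, in exact arithmetic, uses at most $K$ searches and returns a frame that passes with tolerance $42nKu$. All its evaluations have norm at most $7$.*

If the tolerance is less than $\operatorname{dist}(0,V)$, then the basic point has a positive entry, and the frame gives a basis with a certifying row or column as described above.

The factor $n$ cannot be removed in our norms. Let $R$ be the line on which $n/2$ coordinates equal $t$ and the other $n/2$ equal $2/n-t$. Every frame is a single index. Moving a distance $u$ in $t$ beyond its basic point and resetting that coordinate to zero gives an evaluation of violation $(n/2-1)u$.

## 4. Solvable linear programs

In the solvable case one basis must serve both $X$ and $S$. A pivot that repairs one side may damage the other, and we now measure this effect.

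### 4.1. A lower bound in the solvable case

Replace the first constraint of (4) to obtain

$$
\begin{array}{ll}
\text{minimize}&h(wx_2+wx_3+2x_4+2x_5)\\
\text{subject to}&x_0+x_1+x_2+x_3+x_4+x_5=1,\\
&x_1-x_2-x_3=0,\\
&wx_2-wx_3+x_4-x_5=0,\qquad x\ge0.
\end{array}\tag{5}
$$

With $y=-(z,q,p)$ the dual objective is $-z$, and the dual slacks are

$$s_0=z,\qquad s_j=z+f_j(p,q)\quad(1\le j\le5).$$

The vectors $x=e_0$ and $s=c$ form an optimal pair, each of norm at most one.

This problem is well-conditioned, uniformly in $w$. The points $x=(1,2,1,1,1,1)/7$ and $s=c+(1,\dots,1)$ are strictly feasible. The inverse of the submatrix with columns $0,1,4$ has Frobenius norm $\sqrt5$, and $\|A\|_F\le\sqrt{13}$. Hence $\kappa(A)\le9$.

Suppose that a basis passes with tolerances $(\alpha,\beta)$, and let $(x,s)$ be its exact basic solution. There are three cases.

*Case 1: $0\notin\mathcal B$.* The first two equations give $2(x_2+x_3)+x_4+x_5=1$. The primal and dual objective values of a basic solution coincide, so

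$$\beta\ge-z=c^Tx=h\Big(\frac w2+\Big(2-\frac w2\Big)(x_4+x_5)\Big)\ge h\Big(\frac w2-2\alpha\Big).$$

Thus $w\le4\alpha+12\beta$.

*Case 2: $\mathcal B$ contains $0$ and one of $4,5$.* Then $z=0$, and (2) gives $w\le6\beta$.

*Case 3: $\mathcal B$ is $\{0,1,2\}$, $\{0,1,3\}$ or $\{0,2,3\}$.* Let $\hat x$ be the basic solution obtained when the last right-hand side is changed to $\pm u$. It is an evaluation, because $\hat x\mp\frac u2(e_4-e_5)\in X$. For a suitable sign, the three bases give $\hat x_2=-u/w$, $\hat x_3=-u/w$ and $\hat x_3=-u/(2w)$ respectively. Thus $\alpha\ge u/(2w)$.

If $\alpha\le\beta$, choose $w=17\beta$. The first two cases are then impossible, and the third gives $\alpha\beta\ge u/34$. If $\alpha>\beta$, choose $w=17\alpha$ and interchange $X$ and $S$. Their direction spaces are orthogonal complements of dimension three, so the result is another LP of the same size, which can be written with orthonormal rows. We obtain our main lower bound.

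**Theorem 4.1.** *Let $0<\alpha,\beta\le1/17$ and $\alpha\beta<u/34$. There is an LP with $m=3$ and $n=6$ for which no basis passes with tolerances $(\alpha,\beta)$. It has $\kappa(A)\le9$, an optimal pair with $\|x\|,\|s\|\le1$, and primal and dual feasible points with all components between $1/7$ and $2$.*

Small coefficients are not essential. If $w=2^{-\ell}$, add nonnegative variables with

$$2g_1-x_2=2,\qquad 2g_i-g_{i-1}=1\quad(2\le i\le\ell).$$

Replace $wx_2$ by $g_\ell-1$, and treat $x_3$ in the same way. Since $g_i=1+2^{-i}x_2$, all the new variables are basic whenever the primal violation is less than one. Eliminating them returns us to the three cases above. The new matrix has entries in $\{0,\pm1,2\}$, and the norm of the primal solution is $2\ell+1$.

### 4.2. Basis identification in the solvable case

We now show that the product $\alpha\beta$ is the only obstruction, up to factors polynomial in $n$ and $\log(1/u)$. Put

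$$K=n+2m\log_2(2n^3/u),$$

and assume

$$0<\alpha,\beta\le1,\qquad\alpha\beta\ge1152\,n^2K^3u.\tag{6}$$

The input consists of nonnegative vectors $\tilde x,\tilde s$ with disjoint supports and norms at most one, together with points $x\in X$ and $s\in S$ within distance $u$ of them. An exact optimal pair with norms at most one is a special case.

**The initial basis.** We first find a basis whose determinant is not too small, using a version of Megiddo's procedure with thresholds. Let $\Pi$ be the orthogonal projection onto the row space of $A$, and let $\pi_j=\Pi e_j$. Write $\operatorname{vol}(J)$ for the Euclidean volume of the parallelepiped spanned by $\pi_j$, $j\in J$. For a basis,

$$\operatorname{vol}(\mathcal B)=\frac{|\det B|}{\sqrt{\det AA^T}}\le1.$$

Let $\varepsilon=u/(2n^2)$.

Both stages below use the following *reduction*. Suppose $v\ge0$, $\|v\|\le1$ and $\|z\|\ge1$. Change the sign of $z$ if necessary so that $\sum_jz_j\le0$, and take the largest $t\ge0$ with $v+tz\ge0$. Since $\nu(z)\ge1/2$, we have $t\le2$. The norm of $v$ does not increase, and some coordinate with $z_j<0$ is zero after the step.

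In the first stage let $J$ be the support of $\tilde x$. Suppose some $\pi_j$ with $j\in J$ is within Euclidean distance $\varepsilon$ of the span of the other vectors indexed by $J$. Then there is a $z$ supported on $J$ with $z_j=1$ and $\|\Pi z\|_2\le\varepsilon$. Reduce $\tilde x$ along $z$, and add $t(z-\Pi z)$ to $x$. The support shrinks, $x$ stays in $X$, and $\|x-\tilde x\|$ grows by at most $2n\varepsilon$. Repeat while possible. At the end $\operatorname{vol}(J)\ge\varepsilon^{|J|}$ and $\tilde s_J=0$.

In the second stage start with $\mathcal B=J$. While $|\mathcal B|<m$, choose $d$ in the row space with $d_{\mathcal B}=0$ and $\|d\|_\infty=1$. Obtain $z$ by setting the entries of $d$ of modulus less than $\varepsilon$ to zero. Reduce $\tilde s$ along $z$, and take the same signed step from $s$ along $d$. Then $\|s-\tilde s\|$ grows by at most $2n\varepsilon$. Add the blocking index $j$ to $\mathcal B$. Since $d^T\pi_i=d_i$ for all $i$, the Euclidean distance of $\pi_j$ from the span of its predecessors is at least $|d_j|/\|d\|_2\ge\varepsilon/n$.

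Each stage has at most $n$ steps. Hence we obtain a basis with

$$
\operatorname{vol}(\mathcal B)\ge\Big(\frac u{2n^3}\Big)^m,\qquad\tilde x_{\mathcal N}=0,\quad\tilde s_{\mathcal B}=0,\qquad\|x-\tilde x\|,\ \|s-\tilde s\|\le2u.\tag{7}
$$

**The potential.** A nonzero entry of $x_{\mathcal N}$ or $s_{\mathcal B}$ is called *super-basic*. Put $\delta=4Ku$, which is at most $\min(\alpha,\beta)$ by (6), and define

$$
F=\sum_{i\in\mathcal B}\varphi_\alpha(x_i)+\sum_{j\in\mathcal N}\varphi_\beta(s_j)+\frac{\|x_{\mathcal N}\|+\|s_{\mathcal B}\|}{\delta}.
$$

Every term has Lipschitz constant at most $1/\delta$, and the value at $(\tilde x,\tilde s)$ is at most $2$. By (7) the initial value is at most $2+4u/\delta\le3$.

Let $\theta=24nK/\alpha$, and for $i\in\mathcal B$ put

$$H_i=\{j\in\mathcal N:|T_{ij}|\ge\theta\}.$$

A *dual round* is applicable to $i$ in either of the following cases.

- (a) $s_i\ne0$.
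- (b) There are no super-basic entries, and $|s_j|\le u|T_{ij}|$ for some $j\in H_i$.

**Algorithm 4.1.**

1. *procedure dual-round* $(i)$
2. $H:=H_i\cup\{i\}$ in case (a), and $H:=H_i$ in case (b).
3. $j:=\textit{search}(s,d^i,H)$.
4. *if* $j=i$, *then return.*
5. In $F$, replace the term $|x_j|/\delta$ by $\varphi_\alpha(x_j)$.
6. $l:=\textit{search}(x,d^j,\{i'\in\mathcal B:|T_{i'j}|\ge2\})$.
7. $\mathcal B:=(\mathcal B\setminus\{l\})\cup\{j\}$, and update $\mathcal N$, $T$ and $F$.

The set in step 6 contains $i$, since $\theta\ge2$. A *primal round* is the mirror image: interchange $x$ with $s$, $\mathcal B$ with $\mathcal N$, and $\alpha$ with $\beta$, and replace $T$ by $-T^T$. By (1) it has the same analysis. We perform rounds of either kind until none is applicable.

**The number of rounds.** Each exchange at least doubles $\operatorname{vol}(\mathcal B)$. By (7) there are at most $m\log_2(2n^3/u)$ exchanges.

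At step 7 we have $s_j=0$ and $x_l=0$. Thus a round with an exchange creates at most one super-basic entry, namely $s_i$. A round without an exchange removes one and creates none. There are at most $n$ super-basic entries initially, so there are at most $K$ rounds.

**The growth of the potential.** Suppose $F\le6$ at the start of a dual round. In step 3, the terms indexed by $\mathcal N\setminus H_i$ have total slope jump at most $2n\theta/\beta$.

In case (a), the breakpoint of $i$ is within $|s_i|\le6\delta$ of zero. By Lemma 2.2 and (6), step 3 increases $F$ by at most

$$\frac{12n\theta\delta}\beta=\frac{1152\,n^2K^2u}{\alpha\beta}\le\frac1K.$$

In case (b), the term $|s_i|/\delta$ adds $2/\delta$ to $W$, and some breakpoint in $H$ is within $u$ of zero. The increase is at most

$$\Big(\frac{2n\theta}\beta+\frac2\delta\Big)u\le\frac2K.$$

Step 5 does not increase $F$, because $\delta\le\alpha$. In step 6 we have $W\le4n/\alpha$, including the new term for $x_j$. Step 3 left $x$ unchanged, so the breakpoint of $i$ is within $|x_i|/|T_{ij}|\le6/\theta$ of zero. The increase is at most $24n/(\alpha\theta)=1/K$.

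In step 7 the terms for $x_l$ and $s_j$ remain zero, and $|s_l|/\delta$ is replaced by $\varphi_\beta(s_l)$, which is no larger. A round therefore increases $F$ by at most $3/K$, and by induction $F\le6$ after every round.

**The final basis.** At termination there are no super-basic entries, so $x$ and $s$ are the basic points. They satisfy

$$\nu(x)\le6\alpha,\qquad\nu(s)\le6\beta,\qquad\|x\|,\|s\|\le6.$$

Since case (b) does not apply, $u|T_{ij}|\le|s_j|+u\theta$ for all $i\in\mathcal B$ and $j\in\mathcal N$. Also $(n\theta+1)u\le25n^2Ku/\alpha\le\beta$ by (6). Lemma 2.1 shows that every dual evaluation has violation at most $13\beta$ and norm at most $13$. The primal side is symmetric. This proves the following theorem.

**Theorem 4.2.** *Let $K=n+2m\log_2(2n^3/u)$, and let $0<\alpha,\beta\le1$ satisfy $\alpha\beta\ge1152\,n^2K^3u$. Suppose we are given points of $X$ and $S$ within distance $u$ of given nonnegative vectors with disjoint supports and norms at most one. Then at most $2n$ reductions and $K$ rounds, in exact arithmetic, produce a basis that passes with tolerances $(13\alpha,13\beta)$. All its evaluations have norm at most $13$.*

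## 5. Discussion

Feasibility tolerances in LP software are commonly much closer to the square root of the machine precision than to the precision itself. Theorems 4.1 and 4.2 show that, when equal tolerances are used to check a basis, the exponent $1/2$ is the right one in the worst case. They also show that either tolerance can be tightened at the expense of the other.

The loss comes from representing the solution by a basis. An optimal pair for (5), delivered as two vectors with error $u$, has violations at most $u$. For infeasibility, Theorem 3.3 shows that a basis is nearly as good as a vector. Theorem 3.2 shows that further pivots may be needed to find that basis after the dual simplex method has stopped.

The results have some limitations. The lower bounds concern worst-case errors, and a particular implementation may make smaller ones. The infeasible examples have well-conditioned matrices and short certificates, but we do not claim that they remain infeasible when $A$ is perturbed. The procedures are analyzed in exact arithmetic, with rounding errors charged only to the check. Their operation counts are polynomial in $n$ and $\log(1/u)$, independently of the entries of the data. The factor in Theorem 4.2 is too large to prescribe practical tolerances, and we do not know whether the logarithms can be removed while keeping a polynomial dependence on $n$.

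## 6. Conclusion

For certificates of norm at most one and a worst-case backward error $u$, we have determined the tolerances that a basis certificate needs, up to factors polynomial in $n$ and $\log(1/u)$. A certificate of infeasibility needs a tolerance of order $u$, provided that the basis may be slightly inexact and need not satisfy any further feasibility condition. A certificate of optimality needs two tolerances whose product is of order $u$, and a well-conditioned problem with three constraints shows that this cannot be improved.
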